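\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{tikz}

\title{Three infinite separations between general and chromatic memory over two colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\genmem}{\mathsf{GenMem}}
\newcommand{\chrmem}{\mathsf{ChrMem}}
\newcommand{\up}{\mathsf{u}}
\newcommand{\dn}{\mathsf{d}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\wto}{\mathsf{to}}
\newcommand{\wback}{\mathsf{back}}
\newcommand{\wt}[1]{\lVert #1\rVert}

\begin{document}
\maketitle

\begin{abstract}
We give three winning conditions over two colors. Each admits optimal strategies with 2 states of general memory in all arenas, finite or infinite, yet requires $\Omega(n)$ states of chromatic memory in some arenas with $n$ nodes. For the first condition, the opponent has positional optimal strategies in finite arenas. The second is a safety condition, and the third is prefix-independent. This solves three problems of Kozachinskiy. We also prove that, for a fixed condition over finitely many colors, if $k$ states of general memory suffice in all finite arenas, then $O(n^k)$ states of chromatic memory suffice in arenas with $n$ nodes. For safety conditions the bound improves to $O(n)$, which our example shows to be tight.
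\end{abstract}

\section{Introduction}

In a game on a graph, two players, Protagonist and Antagonist, move a token forever along the edges of a directed graph, the \emph{arena}. Edges carry colors from a set $C$, and Protagonist wins if the resulting sequence of colors lies in a given \emph{winning condition} $W\subseteq C^\omega$. In reactive synthesis a strategy of Protagonist is a controller, so one wants to know how much it has to remember.

There are two standard ways to count this. A strategy with \emph{general} memory consults a finite automaton that reads the edges of the play. A strategy with \emph{chromatic} memory consults an automaton that reads only their colors. We write $\genmem(W)$ and $\chrmem(W)$ for the least number of states of the respective kind with which Protagonist can play optimally in every finite arena. The value is $+\infty$ if no number works. For the complement $\lnot W$, the same quantities measure the memory of Antagonist.

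\subsection*{Around Kozachinskiy's separation}

Kopczy\'nski~\cite{kop} asked whether $\genmem(W)$ and $\chrmem(W)$ always coincide. Casares~\cite{casares} showed that they do not, and Casares, Colcombet and Lehtinen~\cite{ccl} obtained an exponential gap. Their examples are Muller conditions, for which both quantities are finite, as they are for all $\omega$-regular conditions~\cite{bl}. Kozachinskiy~\cite{koz} then showed that the gap can be infinite over a finite set of colors. His ``Rope Ladder'' condition has five colors and satisfies $\genmem(W)=2$ and $\chrmem(W)=+\infty$.

He posed three problems. Can such a separation be achieved by a safety condition? By a prefix-independent condition? By a condition for which $\genmem(\lnot W)$ is finite as well? The third problem asks whether the characterization of bounded chromatic memory for both players, due to Bouyer, Le Roux, Oualhadj, Randour and Vandenhove~\cite{blorv}, also captures bounded general memory for both players. He further asked whether a separation exists over infinite arenas, and suggested that fewer colors might be enough.

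Much is now known about each kind of memory separately. For safety conditions, general memory is characterized by Colcombet, Fijalkow and Horn~\cite{cfh}. Chromatic memory is characterized by Bouyer, Fijalkow, Randour and Vandenhove~\cite{bfrv}, who also give a safety condition for which the two quantities are 2 and 3. Casares and Ohlmann characterize both kinds of memory, in games with uncolored edges, through universal graphs~\cite{co} and through automata~\cite{co2}. To our knowledge, the questions of~\cite{koz} have nevertheless remained open.

We answer all of these questions positively. Let $\chrmem_n(W)$ be the least number of states of chromatic memory that suffices in all arenas with at most $n$ nodes.

\begin{theorem}\label{main}
There are winning conditions $W_1,W_2,W_3$ over two colors such that
\[\genmem(W_i)=2,\qquad \chrmem_n(W_i)=\Omega(n)\qquad (i=1,2,3),\]
and hence $\chrmem(W_i)=+\infty$, with the following additional properties:
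\begin{enumerate}[(a)]
\item $\genmem(\lnot W_1)=1$;
\item $W_2$ is a safety condition and $\genmem(\lnot W_2)=2$;
\item $W_3$ is prefix-independent.
\end{enumerate}
Moreover, for each $W_i$, two states of general memory suffice for Protagonist in infinite arenas too, and there is a countable arena in which no strategy with finite chromatic memory is optimal.
\end{theorem}

None of the constants can be lowered. Conditions over one color are trivial, and a one-state memory is chromatic. In (b), the value $\genmem(\lnot W_2)$ cannot be $1$, by Proposition~\ref{safety_positional}. The conditions are also explicit: $W_1$ and $W_2$ are recognized by deterministic one-counter automata, whereas the example of~\cite{koz} diagonalizes against all finite automata. The arenas of~\cite{koz} that defeat $Q$ states have size at least exponential in $Q$, and ours have size $O(Q)$.

How fast can $\chrmem_n(W)$ grow when $\genmem(W)=k$? Improving on Le Roux~\cite{leroux}, Kozachinskiy~\cite{state} showed that in an arena with $n$ nodes, $k$ states of general memory can be replaced by $(k+1)^n$ states of chromatic memory. He also showed that exponential growth is unavoidable when the condition is tailored to the arena. For a fixed condition with bounded general memory, the growth turns out to be polynomial.

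\begin{theorem}\label{growth}
Let $C$ be finite and let $W\subseteq C^\omega$ satisfy $\genmem(W)=k<+\infty$. Then $\chrmem_n(W)=O(n^k)$. If $W$ is a safety condition, then $\chrmem_n(W)=O(n)$. The hidden constants depend only on $k$ and $|C|$.
\end{theorem}

Thus $\chrmem_n(W_2)=\Theta(n)$, and no safety condition over finitely many colors with bounded general memory has faster growth.

Several ideas come from earlier work. We keep the ladder-shaped order of~\cite{koz}. Our two-state strategies replace the true situation by an extremal one that is still winning, as in~\cite{cfh,koz,co}. The passage from $W_2$ to $W_3$ follows the pattern of Kopczy\'nski's monotonic conditions~\cite{kop}. In the proof of Theorem~\ref{growth}, the arena where one player offers a set and the other picks an element is adapted from Ohlmann~\cite{ohlmann} and Casares and Ohlmann~\cite{co}.

After the preliminaries in Section~\ref{sec:prel}, we define the three conditions in Section~\ref{sec:def}. Section~\ref{sec:upp} bounds their general memory from above, and Section~\ref{sec:low} bounds their chromatic memory from below. Section~\ref{sec:growth} proves Theorem~\ref{growth} and Proposition~\ref{safety_positional}.

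\subsection*{Further open questions}

Our bounds on the memory of Antagonist concern finite arenas only, and we have no such bound for $W_3$. In particular, we do not know whether prefix-independence can be combined with bounded general memory for both players.

\begin{problem}
Is there a prefix-independent $W$ over finitely many colors with $\genmem(W)$ and $\genmem(\lnot W)$ finite and $\chrmem(W)=+\infty$?
\end{problem}

Outside safety conditions, our two theorems leave a gap between $n$ and $n^k$.

\begin{problem}
For finite $C$, does $\genmem(W)<+\infty$ imply $\chrmem_n(W)=O(n)$?
\end{problem}

\section{Preliminaries}\label{sec:prel}

\textbf{Notation.} We write $\mathbb N=\{0,1,2,\ldots\}$ and denote the empty word by $\varepsilon$.

\subsection{Arenas and strategies}

An \emph{arena} over $C$ consists of a non-empty set of nodes $V=V_P\sqcup V_A$ and a set of edges $E\subseteq V\times C\times V$, such that every node has an outgoing edge. Protagonist controls $V_P$ and Antagonist controls $V_A$. Arenas are finite unless we say otherwise.

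A \emph{strategy} of a player assigns an outgoing edge to every finite path, possibly of length $0$, that ends in a node of this player. A \emph{play with} a strategy is a path along which the player follows it. A strategy of Protagonist \emph{wins from} $v$ if the colors of every infinite play with it from $v$ form a word of $W$. It is \emph{optimal} if it wins from every node from which some strategy of Protagonist wins. For Antagonist the definitions are the same, with $\lnot W=C^\omega\setminus W$ in place of $W$.

\subsection{Memory structures}

A \emph{memory structure} is a finite set $M$ of states with an initial state $m_{init}$ and a transition function $\delta\colon M\times E\to M$. It is \emph{chromatic} if $\delta(m,e)$ depends only on $m$ and the color of $e$. A strategy is \emph{built on} the structure if its move is a function of the current node and of the state reached from $m_{init}$ on the edges played so far. It then has $|M|$ states of general memory, or of chromatic memory if the structure is chromatic. A strategy with one state is \emph{positional}. This makes precise the definitions of $\genmem$, $\chrmem$ and $\chrmem_n$. The first two are exactly those of~\cite{koz}.

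\subsection{Winning conditions and automata}

A condition $W$ is a \emph{safety} condition if it contains every infinite word all of whose prefixes can be continued to words of $W$. It is \emph{prefix-independent} if $w\alpha\in W\iff\alpha\in W$ for all $w\in C^*$ and $\alpha\in C^\omega$.

Our automata read colors, are deterministic and complete, and may have infinitely many states. We write $x\cdot w$ for the state reached from $x$ on $w$. A \emph{Rabin condition} on runs is given by finitely many pairs of sets of transitions. A run satisfies it if, for some pair, it uses the first set infinitely often and the second set finitely often.

The \emph{product} of an arena and an automaton has nodes $(v,x)$, controlled by the owner of $v$. For each edge $(v,c,v')$ of the arena, it has a $c$-colored edge from $(v,x)$ to $(v',x\cdot c)$. A play in the product is thus a play in the arena together with a run on its colors. We use two classical results.

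\begin{fact}[\cite{klarlund,zielonka}]\label{rabin}
Suppose that the goal of a player in a possibly infinite product arena is a Rabin condition on the run. Then this player has a positional strategy that wins from every node from which the player can win.
\end{fact}

The set of these nodes is the player's \emph{winning region}. Since a Rabin condition ignores finite prefixes, plays with such a strategy never leave the winning region.

\begin{fact}[\cite{em}]\label{mp}
In a finite arena with integer weights on edges, there are a set of nodes $V^-$ and positional strategies $\nu$ of Antagonist and $\pi$ of Protagonist with the following properties. Every cycle reachable under $\nu$ from $V^-$ has negative weight. Every cycle reachable under $\pi$ from outside $V^-$ has non-negative weight.
\end{fact}

It follows that plays with $\nu$ from $V^-$ stay in $V^-$, and that the weights of their prefixes tend to $-\infty$.

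\section{The Three Conditions}\label{sec:def}

Our colors are $\up$ and $\dn$, with weights $\wt{\up}=2$ and $\wt{\dn}=-1$. The weight $\wt w$ of a finite word is the sum of the weights of its letters. Think of an infinite word as a walk whose \emph{height} after a prefix $w$ is $\wt w$. An occurrence of $\up$ read at height $j$ is a \emph{jump from $j$}.

\begin{definition}
Both $W_1$ and $W_2$ require that the height is never negative. In addition:
\begin{itemize}
\item $W_1$ requires that if there are infinitely many jumps from $0$, then there are infinitely many jumps from $1$ and infinitely many jumps from $2$;
\item $W_2$ requires that every jump from $0$ is preceded by an even number of jumps from $1$.
\end{itemize}
\end{definition}

Clearly, $W_2$ is a safety condition. We treat $W_1$ and $W_2$ together through the following notion.

\begin{definition}
A \textbf{ladder automaton with $k$ rails} has the set of states $(\mathbb N\times B)\cup\{\bot\}$, where $|B|=k$, and an initial state of the form $(0,b_0)$. The state $(h,b)$ has height $h$ and lies on rail $b$. Every run, from any state, is declared accepting or rejecting. We require the following.
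\begin{enumerate}[label=(L\arabic*)]
\item $\bot\cdot c=\bot$. The state $(h,b)\cdot c$ either has height $h+\wt c$ or equals $\bot$, and the latter is allowed only for $h=0$.
\item Runs that visit $\bot$ are rejecting. Runs that avoid $\bot$ and visit height $0$ finitely often are accepting.
\end{enumerate}
The automaton recognizes the words whose run from $(0,b_0)$ is accepting.
\end{definition}

\begin{lemma}\label{automata}
The condition $W_1$ is recognized by a ladder automaton with one rail whose rejecting runs form a Rabin condition, and by one with two rails whose accepting runs form a Rabin condition. The condition $W_2$ is recognized by a ladder automaton with two rails for which both sets of runs are Rabin conditions.
\end{lemma}
\begin{proof}
In the two automata for $W_1$, the state $\bot$ is entered only by reading $\dn$ at height $0$. With one rail, reject a run if it stays in $\bot$, or if, for some $j\in\{1,2\}$, it has infinitely many jumps from $0$ and finitely many jumps from $j$.

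With two rails, take $B=\{1,2\}$, and switch rails exactly at a jump from height $b$ made on rail $b$. There are infinitely many switches if and only if there are infinitely many jumps from both $1$ and $2$. Accept a run if it switches infinitely often, or if only finitely many of its transitions start at height $0$ or in $\bot$.

For $W_2$, take $B=\{0,1\}$ and $b_0=0$, and switch rails exactly at the jumps from $1$. The state $\bot$ is entered by reading $\dn$ at height $0$, and by reading $\up$ in $(0,1)$. Accept the runs that avoid $\bot$. Since $\bot$ is absorbing, these are the runs that visit it finitely often.
\end{proof}

We now define $W_3$. Let $\Lambda$ be the set of states of the automaton for $W_2$, and let $x_{init}=(0,0)$ be its initial state. Order $\Lambda$ so that $\bot$ is the least element and $(h,b)<(h',b')$ if and only if $h<h'$. By (L1), the maps $x\mapsto x\cdot c$ are monotone.

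Let $P=(\{0,1,2,3\}\times\Lambda)\cup\{\top\}$. Put $(j,x)\le(j',x')$ if $j<j'$, or if $j=j'$ and $x\le x'$, and make $\top$ the greatest element. The least element is $\fail=(0,\bot)$. We turn $P$ into an automaton as follows:
\[
\begin{array}{c|ccccc}
p&(0,x)&(1,x)&(2,x)&(3,x)&\top\\ \hline
p\cdot\up&(2,x\cdot\dn)&(3,x\cdot\up)&\top&\top&\top\\
p\cdot\dn&\fail&(0,x)&(1,x)&(2,x)&(3,x_{init})
\end{array}
\]
Both rows define monotone maps. Call a word \emph{safe from $p$} if $p\cdot w\ne\fail$ for each of its non-empty finite prefixes $w$. By monotonicity, a word that is safe from some state is safe from $\top$, and so are all of its suffixes.

\begin{definition}
$W_3$ is the set of infinite words that have a suffix which is safe from $\top$.
\end{definition}

By the preceding observation, $W_3$ is prefix-independent. The automaton $P$ is designed to simulate $\Lambda$ with an additional reset operation, while still using two colors. Define a word $r$ and a morphism $\varphi$ by
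\[r=\up\dn\dn,\qquad\varphi(\up)=\dn\up\dn,\qquad\varphi(\dn)=\dn\dn\up .\]

\begin{lemma}\label{code}
We have $(2,x)\cdot\varphi(c)=(2,x\cdot c)$ and $(2,x)\cdot r=(2,x_{init})$. If $x\neq\bot$, then $\varphi(\up)$, $\varphi(\dn)$ and $r$ are safe from $(2,x)$. If $x_{init}\cdot w=\bot$, then $r\,\varphi(w\dn)$ is not safe from any state.
\end{lemma}
\begin{proof}
The first two claims are read off the table. For the third, $\top\cdot r\,\varphi(w)=(2,\bot)$, and the next two letters $\dn\dn$ lead to $\fail$. So the word is not safe from $\top$, and hence not from any state.
\end{proof}

\section{Upper Bounds on the General Memory}\label{sec:upp}

\begin{proposition}\label{upper}
For each of $W_1,W_2,W_3$, Protagonist has an optimal strategy with 2 states of general memory in every arena, finite or infinite. Moreover, $\genmem(\lnot W_1)=1$ and $\genmem(\lnot W_2)\le2$.
\end{proposition}

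The claims about $W_1$ and $W_2$ follow from Lemma~\ref{automata} and the next lemma.

\begin{lemma}\label{rounding}
Let $W$ be recognized by a ladder automaton with $k$ rails.
\begin{enumerate}[(i)]
\item If the accepting runs form a Rabin condition, then Protagonist has an optimal strategy with $k$ states of general memory in every arena, finite or infinite.
\item If the rejecting runs form a Rabin condition, then $\genmem(\lnot W)\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an arena. In its product with the automaton, let $Z$ be the winning region of the player in question, and let $\sigma$ be given by Fact~\ref{rabin}. In each part we choose a partial function $g\colon V\times B\to\mathbb N$ such that $(v,(g(v,b),b))\in Z$ whenever $g(v,b)$ is defined.

The player remembers only a rail, initially $b_0$. At a node $v$ with memory $b$, the player pretends that the automaton is in the state $x=(g(v,b),b)$ and, if $v$ is the player's own node, moves as $\sigma$ does at $(v,x)$. When an edge of color $c$ is taken from $v$, the memory becomes the rail of $x\cdot c$. Wherever this description is undefined, the choices are arbitrary.

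Consider a play with this strategy from a node $v_0$ from which the player can win, so that $(v_0,(0,b_0))\in Z$. Let $v_t$, $c_t$ and $b_t$ be its nodes, colors and memory states. Put $g_t=g(v_t,b_t)$ and $x_t=(g_t,b_t)$, and let $y_0,y_1,\ldots$ be the true run on $c_0c_1\ldots$ from $(0,b_0)$. Since plays with $\sigma$ stay in $Z$, whenever $x_t$ is defined we have
\begin{equation}\label{step}
(v_{t+1},x_t\cdot c_t)\in Z,\qquad\text{and}\qquad x_t\cdot c_t=(g_t+\wt{c_t},b_{t+1})\ \text{ unless } x_t\cdot c_t=\bot .
\end{equation}

\textbf{Part (i).} Let $g(v,b)$ be the least $h$ with $(v,(h,b))\in Z$, if there is one. Then $x_0=y_0$. No node $(v,\bot)$ belongs to $Z$. So, by~\eqref{step}, all $x_t$ are defined and $g_{t+1}\le g_t+\wt{c_t}$.

If equality always holds, then $x_t=y_t$ for all $t$. The true run then comes from a play with $\sigma$ and is accepting. Otherwise, let $t$ be the first time at which the inequality is strict. Then $y_{t+1}=x_t\cdot c_t$ has height at least $g_{t+1}+1$. By (L1) and induction, $y_s$ has height at least $g_s+1\ge1$ for all $s>t$. The true run is accepting by (L2).

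\textbf{Part (ii).} The arena is now finite. Take $V^-$, $\nu$ and $\pi$ from Fact~\ref{mp}. From $v\notin V^-$, the strategy $\pi$ keeps the weights of all prefixes at least $-|V|$. By (L2), it follows that $(v,(h,b))\notin Z$ for $h>|V|$. For $v\notin V^-$, we can therefore let $g(v,b)$ be the \emph{greatest} $h$ with $(v,(h,b))\in Z$, if there is one. Antagonist uses the strategy above outside $V^-$, and uses $\nu$ inside $V^-$.

Suppose for contradiction that the true run is accepting. Then it avoids $\bot$, so each $y_t$ has a height $h_t\ge 0$, and the play avoids $V^-$. We claim that for every $t$, the state $x_t$ is defined, and either $x_t=y_t$ or $g_t>h_t$.

This holds for $t=0$. Assume it for $t$. Then $x_t\cdot c_t\ne\bot$: in the first case because $y_{t+1}\ne\bot$, and in the second because $g_t\ge1$. By~\eqref{step}, the state $x_{t+1}$ is defined and $g_{t+1}\ge g_t+\wt{c_t}$. Hence
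\[g_{t+1}-h_{t+1}\ge g_t-h_t\ge0 .\]
If $g_{t+1}=h_{t+1}$, then both inequalities are equalities, so $x_t=y_t$ and $x_{t+1}=x_t\cdot c_t=y_{t+1}$. This proves the claim.

The difference $g_t-h_t$ is non-decreasing and at most $|V|$, so it is eventually equal to a constant $\Delta$. From then on $x_{t+1}=x_t\cdot c_t$. Thus a tail of the sequence $(x_t)$ is the run of a play with $\sigma$ inside $Z$, and this run is rejecting. If $\Delta=0$, it is a tail of the true run, which is accepting. If $\Delta>0$, it avoids height $0$ and $\bot$, so it is accepting by (L2). Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper} for $W_3$]
We modify the automaton $P$ by redirecting to $\top$ all transitions that enter $\fail$. Call these transitions \emph{restarts}, and write $p\circ c$ for the new transition function on $P\setminus\{\fail\}$. On a word of $W_3$, the run from $\top$ has finitely many restarts. Indeed, all sufficiently late suffixes are safe from $\top$, so a sufficiently late restart is the last one.

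Fix an arena, possibly infinite, and take its product with the modified automaton. Let the goal of Protagonist be to have finitely many restarts. Let $Z$ be the winning region, and let $\sigma$ be given by Fact~\ref{rabin}. If Protagonist can win from $v$ with respect to $W_3$, then $(v,\top)\in Z$.

For $z,z'\in Z$, write $z'\prec z$ if some play with $\sigma$ from $z$ to $z'$ contains a restart. This relation is well-founded, because $\sigma$ is winning. Let $\rho(z)$ be the ordinal rank of $z$ for $\prec$. Along plays with $\sigma$, the rank never increases, and it decreases at every restart.

Split $P\setminus\{\fail\}$ into the set $P_1$ of all states $(j,(h,1))$ and the set $P_0$ of the remaining states. Both sets are well-ordered by $\le$, and $\top\in P_0$. For a node $v$ and $b\in\{0,1\}$, consider the states $p\in P_b$ with $(v,p)\in Z$. If there are any, let $p(v,b)$ be the one that minimizes the pair $(\rho(v,p),p)$ lexicographically.

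Protagonist remembers a bit $b$, initially $0$, and moves at $v$ as $\sigma$ does at $(v,p(v,b))$. After an edge of color $c$ from $v$, the memory becomes the index of the set that contains $p(v,b)\circ c$.

Take a play from $v_0$ with $(v_0,\top)\in Z$. Let $v_t$, $c_t$ and $b_t$ be its nodes, colors and memory states. By induction, all states $p_t=p(v_t,b_t)$ are defined, and
\[\rho(v_{t+1},p_{t+1})\le\rho(v_{t+1},p_t\circ c_t)\le\rho(v_t,p_t).\]
From some time $T$ on, both inequalities are equalities. For $t\ge T$, the second equality shows that $p_t\circ c_t$ is not obtained by a restart, and the first then gives $p_{t+1}\le p_t\cdot c_t$. By monotonicity, $p_T\cdot c_T\ldots c_t\ge p_{t+1}>\fail$ for all $t\ge T$. So $c_Tc_{T+1}\ldots$ is safe from $p_T$, and the play is winning.
\end{proof}

\section{Lower Bounds on the Chromatic Memory}\label{sec:low}

\begin{proposition}\label{lower}
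For each $i\in\{1,2,3\}$ and each $Q\ge1$, there is an arena with $O(Q)$ nodes in which no strategy with at most $Q$ states of chromatic memory is optimal with respect to $W_i$.
\end{proposition}

In our arenas, Protagonist has to alternate between two deep descents. After each descent, Antagonist erases it from the chromatic memory without going near the ground. The next lemma shows that this takes little room.

\begin{lemma}\label{undo}
Consider a strongly connected automaton over $\{\up,\dn\}$ with at most $Q$ states. For every state $q$ and every word $y$ of weight $0$, there is a non-empty word $z$ of weight $0$ such that $q\cdot yz=q$ and all prefixes of $z$ have weight in $[-28Q,28Q]$.
\end{lemma}
\begin{proof}
For each state $p$, fix words $\wto(p)$ and $\wback(p)$ of length less than $Q$ that lead from $q$ to $p$ and from $p$ to $q$. Call $w$ a \emph{loop} if $q\cdot w=q$, and a \emph{short loop} if, in addition, $|w|\le7Q$. Let $\Gamma$ be the set of finite sums of weights of short loops.

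There is a short loop of positive weight. Indeed, some state $p$ lies on a cycle of at most $Q$ transitions, all reading $\up$. Take a multiple $j$ of its length with $Q\le j<2Q$. Then $\wto(p)\,\up^j\,\wback(p)$ is a short loop of weight at least $2Q-2(Q-1)>0$. In the same way, a cycle reading $\dn$ and a multiple $j$ with $4Q\le j<5Q$ give a short loop of weight at most $4(Q-1)-4Q<0$.

A set of integers that is closed under addition and has elements of both signs is a group, so $\Gamma$ is a group. It contains the weight of every loop: if a loop $c_1\ldots c_m$ passes through the states $q=p_0,p_1,\ldots,p_m=q$, then
\[\wt{c_1\ldots c_m}=\sum_{i=1}^m\Big(\wt{\wto(p_{i-1})\,c_i\,\wback(p_i)}-\wt{\wto(p_i)\,\wback(p_i)}\Big),\]
and all words on the right are short loops.

Put $z_0=\wback(q\cdot y)$. Then $yz_0$ is a loop of weight $\wt{z_0}$, so $-\wt{z_0}\in\Gamma$. Choose a list of short loops of total weight $-\wt{z_0}$. We may assume that it contains a non-empty word, since we can add positive and negative loops of total weight $0$.

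Form $z$ by starting with $z_0$ and appending the loops of the list one at a time. If the current weight is non-zero, append a loop whose weight has the opposite sign. One is available, because the final weight is $0$. If the current weight is zero, append any remaining loop. All prefixes of $z_0$ and of short loops have weight in $[-14Q,14Q]$. Hence the current weight is in this interval after each step, and all prefixes of $z$ have weight in $[-28Q,28Q]$.
\end{proof}

Fix $Q$ and put $\ell=32Q$. For non-empty words $y,y'$ of weight $0$, we define an arena $\mathcal A(y,y')$. Its \emph{free zone} consists of nodes $[j]$ for $4Q\le j\le60Q$, with an edge of color $c$ from $[j]$ to $[j+\wt c]$ whenever both nodes exist. For each of these edges that enters $[\ell]$, we add an edge with the same source and color that enters a new node $\star$. Finally, we attach three paths ending in $[\ell]$. One starts at a new node $s$ and is colored by $\up^{\ell/2}$. The other two start at $\star$ and are colored by $y$ and $y'$. Protagonist controls only $\star$.

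\begin{center}
\begin{tikzpicture}
\node[draw,circle] (s) at (-0.5,0) {$s$};
\node[draw,circle] (l) at (3,0) {$[\ell]$};
\draw[rounded corners,dashed] (2.1,-1.9) rectangle (3.9,1.9);
\node at (3,1.5) {$[60Q]$};
\node at (3,1.0) {$\vdots$};
\node at (3,-0.8) {$\vdots$};
\node at (3,-1.5) {$[4Q]$};
\node[draw,rectangle,minimum size=0.8cm] (t) at (7.5,0) {$\star$};
\draw[->,thick] (s) -- node[above,pos=0.4] {$\up^{\ell/2}$} (l);
\draw[->,thick] (t) to[bend right=30] node[above] {$y$} (l);
\draw[->,thick] (t) to[bend left=30] node[below] {$y'$} (l);
\draw[->,dashed] (3.9,0) -- (t);
\end{tikzpicture}
\end{center}

In a play from $s$, the height is $j$ at $[j]$ and $\ell$ at $\star$. In particular, jumps from $0$, $1$ and $2$ occur only on the three attached paths.

\begin{lemma}\label{repeat}
Let $S$ be a strategy of Protagonist in $\mathcal A(y,y')$ with at most $Q$ states of chromatic memory. Whichever state its memory starts in, there is a play with $S$ from $s$ that visits $\star$ infinitely often and leaves it by the same path every time.
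\end{lemma}
\begin{proof}
View the memory as an automaton over $\{\up,\dn\}$. When the token first reaches $[\ell]$, some word $w$ of length less than $Q$ takes this automaton into a strongly connected component that no transition leaves. The word $w\,\up^Q\,\dn^{\wt w+2Q}$ has weight $0$, and its prefixes have weight in $[-Q,4Q]$. Antagonist plays it in the free zone, directing the last edge to $\star$.

The memory is now in a state $q$ of that component. Say that $S$ takes the path colored by $y$; the other case is symmetric. Apply Lemma~\ref{undo} to the component, $q$ and $y$. Antagonist can play the resulting word $z$ in the free zone, again ending in $\star$. The memory is then back in $q$, so the same moves can be repeated forever.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
We use three words of weight $0$ and length $O(Q)$. Read from height $\ell$, none of them makes the height negative. The table lists, in order, their jumps from heights at most $2$.
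\[
\begin{array}{l|l}
\text{word}&\text{jumps from}\\ \hline
y_1=\dn^{\ell}\,\up\,\dn\,\up^{\ell/2}\,\dn&0,\ 1\\
y_2=\dn^{\ell}\,\up^{\ell/2}&0,\ 2\\
y_3=\dn^{\ell-1}\,\up\,\dn^3\,\up^{\ell/2}&1,\ 0,\ 2
\end{array}
\]
All arenas below have $O(Q)$ nodes. In each of them, we show that Protagonist can win from $s$, but not with $Q$ states of chromatic memory.

\textbf{The condition $W_1$.} Take $\mathcal A(y_1,y_2)$. Protagonist wins by alternating between the two paths. If $\star$ is visited finitely often, there are finitely many jumps from $0$. Otherwise there are infinitely many jumps from both $1$ and $2$. On the other hand, the play from Lemma~\ref{repeat} has infinitely many jumps from $0$, but finitely many from $1$ or finitely many from $2$.

\textbf{The condition $W_2$.} Take $\mathcal A(y_1,y_3)$. Protagonist wins by alternating, starting with $y_1$. Indeed, the jumps from $0$ and $1$ then come in the order
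\[0;\quad 0,1;\quad 1,0;\quad 0,1;\quad 1,0;\quad\ldots\]
On the other hand, suppose that the same path is taken twice in a row. Then there is exactly one jump from $1$ between the two jumps from $0$ on these paths. One of the latter is preceded by an odd number of jumps from $1$, so the automaton for $W_2$ reaches $\bot$. By Lemma~\ref{repeat}, this happens in some play with any strategy that has at most $Q$ states of chromatic memory.

\textbf{The condition $W_3$.} In $\mathcal A(y_1,y_3)$, replace every edge of color $c$ by a path colored by $\varphi(c)$. Then add a \emph{return path} from $[\ell]$ to $s$, colored by $\varphi(\dn)\,r$. The new nodes belong to Antagonist. Visits to $s$ split a play into rounds.

Protagonist alternates in every round, starting with $y_1$. A completed round has colors $\varphi(w\dn)\,r$, where $x_{init}\cdot w$ is a state of height $\ell$, by the analysis of $W_2$. A final infinite round has colors $\varphi(\alpha)$ with $\alpha\in W_2$. By Lemma~\ref{code}, the whole sequence of colors is safe from $(2,x_{init})$, so it belongs to $W_3$.

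Now take a strategy with at most $Q$ states of chromatic memory. Feeding $\varphi(c)$ to its memory in place of $c$ gives such a strategy in $\mathcal A(y_1,y_3)$, with the same choices at $\star$. In each round, Antagonist applies Lemma~\ref{repeat} to the current memory state, waits until the same path has been traversed twice, and takes the return path. The colors of the play are
\[\varphi(w_1\dn)\,r\,\varphi(w_2\dn)\,r\,\varphi(w_3\dn)\,r\ldots,\qquad\text{where } x_{init}\cdot w_j=\bot\text{ for all }j.\]
By Lemma~\ref{code}, no suffix of this word is safe from $\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{lower} gives $\chrmem_n(W_i)=\Omega(n)$. In the disjoint union of its arenas over all $Q$, no strategy with finite chromatic memory is optimal. Proposition~\ref{upper} gives the upper bounds on general memory. We have $\genmem(W_i)\neq1$ because a one-state memory is chromatic, and $\genmem(\lnot W_2)\ne1$ by Proposition~\ref{safety_positional} below.
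\end{proof}

\section{Upper Bounds on the Chromatic Memory}\label{sec:growth}

Throughout this section, $C$ is finite and $\genmem(W)=k<+\infty$. Fix an arena $\mathcal A$ with $n$ nodes and an optimal strategy $S$ in it, built on a memory structure $(M,m_{init},\delta)$ with $k$ states. Let $U$ be the set of nodes from which $S$ wins. We may assume that $U\neq\varnothing$.

We record the plays with $S$ in a colored graph $G$ on the set $X=V\times M$, which has $kn$ elements. For each $m\in M$ and each edge $e=(v,c,v')$ of $\mathcal A$, the graph has a $c$-colored edge from $(v,m)$ to $(v',\delta(m,e))$, provided that $v\in V_A$ or $e$ is the move of $S$ at $v$ in the state $m$. Put $I=U\times\{m_{init}\}$.

For $x\in X$, let $L(x)\neq\varnothing$ be the set of color sequences of infinite paths from $x$. Then $L(x)\subseteq W$ for $x\in I$. For $F\subseteq X$, let $F\cdot w$ be the set of endpoints of paths colored by $w$ that start in $F$.

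The subset construction on $G$ would give a chromatic memory of exponential size. We instead over-approximate the sets $I\cdot w$ by sets from a small family. We work with pairs of colors, because our auxiliary arenas need one move of each player per round and every move must carry a color.

\begin{definition}
A \textbf{tracker} assigns a set $R(w)\subseteq X$ to every word $w$ of even length, so that:
\begin{enumerate}[label=(T\arabic*)]
\item $I\subseteq R(\varepsilon)$;
\item $R(w)\cdot cc'\subseteq R(wcc')$ for all $c,c'\in C$;
\item if $R(w)\ne\varnothing$ for all even-length prefixes $w$ of $\alpha\in C^\omega$, then $\alpha\in W$.
\end{enumerate}
Its \textbf{size} is the number of distinct non-empty sets $R(w)$.
\end{definition}

A tracker need not be an automaton, since $R(w)$ and $cc'$ need not determine $R(wcc')$. The bound on general memory lets us repair this.

\begin{lemma}\label{tracker}
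If there is a tracker of size $f$, then $\mathcal A$ has an optimal strategy with at most $kf(|C|+1)+1$ states of chromatic memory.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the family of non-empty values of the tracker. We build an arena whose Antagonist's nodes are the sets $F\in\mathcal F$ and whose Protagonist's nodes are the triples $(F,c,c')$ with $F\in\mathcal F$ and $F\cdot cc'\ne\varnothing$. An edge of color $c$ leads from $F$ to $(F,c,c')$. An edge of color $c'$ leads from $(F,c,c')$ to each $F'\in\mathcal F$ that contains $F\cdot cc'$. Every node has an outgoing edge, by (T2) and because $G$ has no dead ends.

Protagonist wins from $R(\varepsilon)$ by arranging that the token is in $R(w)$ whenever the colors so far form a word $w$ of even length. This is possible by (T2) and winning by (T3). Hence some strategy $S'$ with $k$ states of general memory wins from $R(\varepsilon)$.

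A play with $S'$ from $R(\varepsilon)$ is determined by its colors, so an automaton $\mathcal D$ over $C$ can simulate it. The states of $\mathcal D$ are the pairs $(F,m)$ and the triples $(F,m,c)$, where $m$ is a memory state of $S'$, together with an absorbing sink. It starts in the pair formed by $R(\varepsilon)$ and the initial state of $S'$. On $c$ it goes from $(F,m)$ to $(F,m,c)$. From there, on $c'$, it goes to the sink if $F\cdot cc'=\varnothing$. Otherwise it goes to the node and memory state that result from the move of Antagonist to $(F,c,c')$ and the answer of $S'$.

If the run of $\mathcal D$ on $\alpha$ avoids the sink, then $\alpha$ is the color sequence of a play with $S'$ from $R(\varepsilon)$, so $\alpha\in W$. If $\alpha\in L(x)$ for some $x\in I$, then the run does avoid the sink: by induction, after each even-length prefix $w$ it is in a state $(F,m)$ with $F\supseteq I\cdot w$.

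Thus, in the product of $\mathcal A$ and $\mathcal D$, Protagonist can avoid the sink from every node of $U$ by following $S$. By Fact~\ref{rabin}, a positional strategy in the product does the same. This is an optimal strategy in $\mathcal A$ built on the chromatic memory structure $\mathcal D$.
\end{proof}

Theorem~\ref{growth} follows from Lemma~\ref{tracker} and the next two lemmas.

\begin{lemma}
There is a tracker of size at most $2+|C|(kn)^k$.
\end{lemma}
\begin{proof}
Consider the arena whose Antagonist's nodes are the elements of $X$ and whose Protagonist's nodes are the pairs $(c',Z)$ with $c'\in C$ and $\varnothing\ne Z\subseteq X$. An edge of color $c$ leads from $x$ to $(c',Z)$ whenever $\{x\}\cdot cc'$ meets $Z$. An edge of color $c'$ leads from $(c',Z)$ to each element of $Z$.

Protagonist wins from every node of $I$ by always choosing an element of $Z\cap(\{x\}\cdot cc')$, where $x$ and $c$ are the source and color of the preceding edge. Indeed, the colors then follow a path of $G$ from $I$. So some strategy $S'$ with $k$ states of general memory wins from all of $I$. Let $K(c',Z)\subseteq Z$ be the set of nodes to which $S'$ may move from $(c',Z)$. It has between $1$ and $k$ elements.

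For $w$ of even length, let $T(w)\subseteq X$ be the set of endpoints of plays with $S'$ that start in $I$ and are colored by $w$. Extending such a play by a move to $(c',Z)$, we see that
\begin{equation}\label{meets}
\text{if } T(w)\cdot cc'\text{ meets }Z,\text{ then }T(wcc')\text{ meets }K(c',Z).
\end{equation}

Put $R(\varepsilon)=I=T(\varepsilon)$. To define $R(wcc')$, let $Z_0=X\setminus T(wcc')$. If $Z_0=\varnothing$, put $R(wcc')=X$. Otherwise put
\[R(wcc')=X\setminus\bigcup\{Z\mid K(c',Z)=K(c',Z_0)\}.\]
We claim that
\[T(w)\cdot cc'\subseteq R(wcc')\subseteq T(wcc').\]
This is clear if $Z_0=\varnothing$. Otherwise, the second inclusion holds because $Z_0$ is one of the sets in the union. For the first, suppose that $T(w)\cdot cc'$ meets some $Z$ in the union. By~\eqref{meets}, the set $T(wcc')$ meets $K(c',Z)=K(c',Z_0)\subseteq Z_0$, contrary to the definition of $Z_0$.

In particular, $R(w)\subseteq T(w)$ for all $w$, and (T2) follows. If $R(w)\neq\varnothing$ for all even-length prefixes $w$ of $\alpha$, then K\H{o}nig's lemma gives an infinite play with $S'$ from $I$ colored by $\alpha$. This proves (T3). Finally, every value of $R$ other than $I$ and $X$ is determined by a color and a non-empty subset of $X$ with at most $k$ elements. There are at most $(kn)^k$ such subsets.
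\end{proof}

\begin{lemma}
If $W$ is a safety condition, there is a tracker of size at most $1+|C|k^2n$.
\end{lemma}
\begin{proof}
Put $R(w)=\{x\in X\mid wL(x)\subseteq W\}$. Properties (T1) and (T2) are immediate. If $R(w)\ne\varnothing$, then $w$ can be continued to a word of $W$. Since $W$ is a safety condition, (T3) follows.

Fix $c\in C$. Following the antichain argument of~\cite{cfh}, we show that there are no words $w_0,\ldots,w_k$ of odd length for which the sets $R(w_ic)$ are pairwise incomparable under inclusion. Suppose that there are. These sets are then non-empty. Take a copy of $G$ and new nodes $t,t_0,\ldots,t_k$. For each $i$, add a path colored by $w_i$ that ends in $t$, and an edge of color $c$ from $t$ to $t_i$. Give $t_i$ a copy of every edge of $G$ that leaves a node of $R(w_ic)$. Protagonist controls only $t$.

After the path colored by $w_i$, the move to $t_j$ wins if and only if $R(w_jc)\subseteq R(w_ic)$, that is, if and only if $j=i$. So an optimal strategy makes $k+1$ different moves at $t$, contradicting $\genmem(W)=k$.

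Distinct sets of equal cardinality are incomparable. Hence, for each last letter $c$ and each cardinality from $1$ to $kn$, the tracker has at most $k$ values. The only remaining value is $R(\varepsilon)$.
\end{proof}

It remains to show that parts (a) and (b) of Theorem~\ref{main} cannot be merged into a safety condition with a positional opponent.

\begin{proposition}\label{safety_positional}
Let $W$ be a safety condition over a finite set of colors. If $\genmem(W)<+\infty$ and $\genmem(\lnot W)=1$, then $\chrmem(W)=1$.
\end{proposition}
\begin{proof}
We keep the notation of this section and find a positional optimal strategy in $\mathcal A$. For $x\in X$, put $Y(x)=\{w\in C^*\mid wL(x)\subseteq W\}$.

These sets are totally ordered by inclusion. Indeed, suppose that $w\in Y(x)\setminus Y(x')$ and $w'\in Y(x')\setminus Y(x)$. Take a copy of $G$ and a new node $t$ with copies of all edges that leave $x$ or $x'$. Add two paths ending in $t$, colored by $w$ and $w'$ (a path may have length $0$). Let Antagonist control all nodes. Antagonist can win from the start of either path. But a positional strategy produces the same sequence $\beta\in L(x)\cup L(x')$ from $t$ in both cases, and one of $w\beta$, $w'\beta$ belongs to $W$. This contradicts $\genmem(\lnot W)=1$.

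For each node $v$, choose $x_v=(v,m_v)\in X$ with the largest set $Y(x_v)$. At $v$, let Protagonist move as $S$ does in the state $m_v$. We show by induction that if a play with this strategy starts in $U$, is colored by $w$ and ends in $v$, then $w\in Y(x_v)$. Initially, $\varepsilon\in Y(v,m_{init})\subseteq Y(x_v)$. If the next edge is $(v,c,v')$, then $G$ has a $c$-colored edge from $x_v$ to some $(v',m')$, so $wc\in Y(v',m')\subseteq Y(x_{v'})$.

Thus every prefix of the colors of the play can be continued to a word of $W$. As $W$ is a safety condition, the strategy wins from all of $U$.
\end{proof}

\end{document}
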